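# Decentralized Optimization at the Speed of Shortest Paths Using Event-triggered Broadcasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents minimizes a sum of private composite convex functions. Agent $j$ has its own smoothness constant $L_j$, its own Lipschitz constant $G_j$, and its own limit on how often it can broadcast. We determine the optimal convergence rate of first-order protocols, up to logarithmic factors, for every connected graph and every such profile. Let $d$ be the shortest-path metric defined by the broadcast times, and let $R$ bound the norm of a solution. Once the time $t$ exceeds the diameter by a polylogarithmic factor, the error due to the network is of order

$$\min_o\sum_j\Big(G_j\frac{R\,d(o,j)}{t}+L_j\frac{R^2d(o,j)^2}{t^2}\Big).$$

This rate is attained by an event-triggered linearized augmented Lagrangian method in which each link doubles its own penalty when a local test fails. The method uses no routing, no global identifiers and no spectral information. For strongly convex and smooth problems it converges linearly at an accelerated rate, which is again optimal up to logarithmic factors on every network.

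## I. Introduction

Sensor networks, robot teams and learning systems often have to agree on a decision whose cost is spread over many devices. The devices communicate only with their neighbors, and they differ both in their data and in the resources they can spend on communication. A basic question is how these differences and the shape of the network limit the speed of optimization.

Most methods, including decentralized ADMM [2], exchange information through a graph Laplacian, and their rates depend on its condition number $\chi$. The best bounds are $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ rounds for smooth problems with condition number $\kappa$ [3], [5], and $O(\sqrt\chi/\epsilon)$ rounds for nonsmooth problems [4], [6]. These bounds are optimal on the worst graph with a given $\chi$, but not on each graph. Two cliques joined by an edge have diameter three, while $\chi=\Omega(n)$ for every choice of edge weights. The local rule in [7] achieves a network factor of $O(n)$. Aggregation along a spanning tree replaces $\sqrt\chi$ by the diameter [3], but it needs a global routing structure and waits for the farthest agent in every iteration.

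Several works address heterogeneity. The rates in [8] depend on the spectral gap of a graph weighted by local delays. Optimal time complexities for stochastic problems are obtained in [9], [10] with globally organized communication. Penalties and stepsizes are adapted locally in [11], [12], but these works do not give rates in terms of graph distances.

Event-triggered methods let an agent skip uninformative broadcasts [13]–[16]. Liu, Li and Shi [1] developed an event-triggered linearized augmented Lagrangian method (LALM) with individual stepsizes, so that the slowest agent would not set the pace. They proved an $O(1/t)$ rate under summable thresholds and a linear rate under strong convexity. Their constants depend on the Laplacian spectrum, and their thresholds do not limit how often an agent broadcasts. They left state-dependent schedulers and communication complexity bounds open. *This leads to two questions. 1) If every agent has its own regularity constants and its own broadcast rate, what is the best possible speed on a given graph? 2) Can a local event-triggered iteration attain it without knowing the graph?*

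We answer both questions up to logarithmic factors.

1. The optimal rate is governed by weighted first and second moments of shortest-path distances. A distant or slow agent contributes only in proportion to its own constants. This improves polynomially on both the spectral bounds and the spanning-tree bounds on suitable networks.
2. The rate is attained with one gradient and one proximal step per iteration. An agent broadcasts only its current estimate, when a state-dependent test asks for it and its resources allow.
3. Matching lower bounds hold on every graph, even for protocols with complete knowledge of the network.

We know of no earlier result of this kind. Several ingredients are borrowed. The local step is the accelerated step of [21], and the trigger is a relative-error rule in the spirit of [20]. Treating delayed links as passive systems follows [19]. Paying for a doubled parameter out of earlier gains comes from parameter-free online learning [18]. Sherman [17] showed that an $\ell_\infty$–$\ell_1$ pairing, which also underlies our bound, can be handled at logarithmic cost. The lower bounds combine the chain functions of [23], [24], [3] with region growing [22].

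Throughout, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{prox}_g(v)$ minimizes $g(x)+\frac12\|x-v\|^2$. Summands with a nonpositive time index are zero. Numerical constants have not been optimized.

## II. Problem Statement and Preliminaries

### A. Problem statement

Consider

$$\min_{x\in\mathbb R^m}F(x)=\sum_{i=1}^nF_i(x),\qquad F_i=f_i+g_i,\tag{1}$$

where $F_i$ is known only to agent $i$. The agents form an undirected graph $(\mathcal V,\mathcal E)$ with neighbor sets $\mathcal N_i$. They share a clock, as in [1].

Agent $i$ has an integer *broadcast time* $\tau_i\ge1$. A broadcast that it starts at the end of step $k$ can be used by its neighbors in step $k+\tau_i$. Its radio is idle again at the end of that step. The model of [1] is the case $\tau_i=1$. An agent may declare a larger $\tau_i$ than its hardware requires in order to save resources.

**Assumption 1.** The graph is connected and $n\ge2$.

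Give the link $e=\{i,j\}$ the length $\tau_e=\tau_i+\tau_j$. Let $d$ be the resulting shortest-path metric and $D$ its diameter. Note that $\tau_i\le D$ for all $i$.

**Assumption 2.** Each $f_i$ is convex with an $L_i$-Lipschitz gradient, and each $g_i$ is proper, closed and convex. There exist $x^*$ and $z^*=(z_1^*,\dots,z_n^*)$ with

$$-z_i^*\in\partial F_i(x^*),\qquad\sum_iz_i^*=0.\tag{2}$$

**Assumption 3.** Each $g_i$ is $G_i$-Lipschitz on $\mathbb R^m$.

Under Assumption 3, condition (2) holds at every minimizer. For an agent $o$, define

$$S_1(o)=\sum_jG_j\,d(o,j),\qquad S_2(o)=\sum_jL_j\,d(o,j)^2.\tag{3}$$

Also put $S_2^*=\min_oS_2(o)$ and $L=\sum_jL_j$.

### B. Primal-dual formulation as a transport problem

The multipliers of the consensus constraints $x_i=x_j$ form a *flow*, that is, a family of vectors $y_{ij}=-y_{ji}$ on the links. Write $(\operatorname{div}y)_i=\sum_{j\in\mathcal N_i}y_{ij}$. For $z$ with $\sum_iz_i=0$, define

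$$\|z\|_{\rm tr}=\min\Big\{\sum_{e=\{i,j\}}\tau_e\|y_{ij}\|:\ \operatorname{div}y=z\Big\}.$$

Sending each $z_j$ to $o$ along a shortest path shows that

$$\|z\|_{\rm tr}\le\sum_jd(o,j)\|z_j\|\quad\text{for every }o.\tag{4}$$

We measure the primal-dual gap with the functions

$$\phi_i(x)=F_i(x)-F_i(x^*)+\langle z_i^*,x-x^*\rangle.$$

By (2), they are nonnegative and sum to $F(x)-F(x^*)$.

## III. Algorithm Development

### A. Development of an event-triggered algorithm with link-wise penalties

The method runs in stages. A stage has three common parameters: a radius $R$, a length $T$ and a tolerance $\varepsilon>0$. It starts from centers $c_i$ and a flow $y$. Neighbors know each other's center, degree and broadcast time. Set

$$a_k=\frac kT,\qquad A_k=\sum_{p\le k}a_p,\qquad A=A_T=\frac{T+1}2.$$

For a link $e=\{i,j\}$, put $h_e=20\tau_e$ and $c_e=(c_i+c_j)/2$. Both endpoints keep identical copies of a penalty $\beta_e$ and two vectors $\tilde v_{ij},\tilde v_{ji}$. A subscript $k$ denotes their values after item 2 of step $k$ below.

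Let $\pi_i(k)$ be the starting step of the latest broadcast of $i$ that has arrived by step $k$, with $\pi_i(k)=0$ if there is none. Define

$$u_{e,k}=\frac{\tilde v_{ij,k}+\tilde v_{ji,k}}2,\qquad r_{ij,k}=x_{i,k}-u_{e,k},\qquad\sigma_{ij,k}=\sum_{p=\pi_i(k)+1}^ka_pr_{ij,p}.\tag{5}$$

Thus $\sigma_{ij,k}$ is the part of agent $i$'s accumulated residual that $j$ has not yet heard about.

**Algorithm 1 (one stage).** Initialize $x_{i,0}=\hat x_{i,0}=c_i$, $\tilde v_{ij}=\tilde v_{ji}=c_e$, and

$$\beta_e=\beta_e^0=\frac{\varepsilon T}{h_eR^2\max\{|\mathcal N_i|,|\mathcal N_j|\}}.$$

For $k=1,\dots,T$:

1. *Receive.* If a broadcast that $i$ started at step $k'$ arrives, add $\sigma_{ij,k'}/h_e$ to $\tilde v_{ij}$ on every link $e=\{i,j\}$.
2. *Adapt.* On each link with $\max\{\|\tilde v_{ij}-c_e\|,\|\tilde v_{ji}-c_e\|\}>7R$, double $\beta_e$ and reset both vectors to $c_e$.
3. *Update.* Each agent sets $\underline x_{i,k}=(A_{k-1}\hat x_{i,k-1}+a_kx_{i,k-1})/A_k$ and computes
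$$\begin{aligned}x_{i,k}=\operatorname*{argmin}_{\|x-c_i\|\le2R}\Big\{&g_i(x)+\big\langle\nabla f_i(\underline x_{i,k})+(\operatorname{div}y)_i,\,x\big\rangle\\&+\frac{L_i}k\|x-x_{i,k-1}\|^2+\sum_{j\in\mathcal N_i}\frac{\beta_{e,k}}2\|x-\tilde v_{ji,k}\|^2\Big\}.\end{aligned}\tag{6}$$
It then sets $\hat x_{i,k}=(A_{k-1}\hat x_{i,k-1}+a_kx_{i,k})/A_k$.
4. *Trigger.* Agent $i$ broadcasts $\hat x_{i,k}$ if its radio is idle and, for some $j\in\mathcal N_i$,
$$\|\sigma_{ij,k}\|>E_{ij,k}:=\sum_{p=k-\tau_i+1}^ka_p\|r_{ij,p}\|.\tag{7}$$

The outputs are $\hat x_i=\hat x_{i,T}$ and the flow

$$y_{ij}^+=y_{ij}+\frac1{2A}\sum_{k=1}^Ta_k\beta_{e,k}(\tilde v_{ij,k}-\tilde v_{ji,k}).\tag{8}$$

Consecutive stages are separated by $2D$ steps, or by $2T$ steps if only $T\ge D$ is known. In this pause, pending messages are discarded on arrival and each agent broadcasts its next center.

**Remark 1.** One vector serves all neighbors. With $\pi=\pi_i(k)$,

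$$\sigma_{ij,k}=A_k\hat x_{i,k}-A_\pi\hat x_{i,\pi}-\sum_{p=\pi+1}^ka_pu_{e,p},$$

and agent $j$ knows every term once $\hat x_{i,k}$ arrives. Step (6) is a proximal step of $g_i$ restricted to a ball. For $g_i=0$ it is a projected gradient step.

### B. Connection with the event-triggered LALM [1]

The gradient that link $e$ contributes to (6) is

$$y_{ij}+\frac{\beta_e}2(\tilde v_{ij}-\tilde v_{ji})+\beta_e(x-u_e).$$

The first two terms form the current multiplier, and the last is an augmentation term. This is the structure used in [1], where all links share one penalty. The bounds there involve the smallest *sum of squares* of a flow with divergence $z^*$, which brings in the Laplacian spectrum.

The following heuristic motivates item 2. With separate fixed penalties, link $e$ would contribute about $\tau_e(\beta_eR^2+\|y_e^*\|^2/\beta_e)/T$ to the error. The choice $\beta_e=\|y_e^*\|/R$ turns the total into a transport cost. This choice requires an optimal flow $y^*$, which no agent knows. The doubling rule does nearly as well without it.

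## IV. Main Results

### A. Convergence rate for composite objective functions

**Theorem 1.** Let Assumptions 1–2 hold, and suppose $\|c_i-x^*\|\le R$ for all $i$. For a positive integer $\ell$, put

$$W=\|z^*-\operatorname{div}y\|_{\rm tr},\qquad\lambda=\frac{720\ell}T,\qquad\Delta=\lambda RW+\lambda^2R^2L+9n\varepsilon.\tag{9}$$

If $2^\ell\ge n\Delta/\varepsilon$, then the output of Algorithm 1 satisfies

$$\|\hat x_i-\hat x_j\|\le\lambda R\,d(i,j)\ \text{ for all }i,j,\qquad\sum_i\phi_i(\hat x_i)\le\Delta.\tag{10}$$

If Assumption 3 also holds, then every agent $o$ satisfies

$$F(\hat x_o)-F(x^*)\le2\Delta+2\lambda RS_1(o)+\lambda^2R^2S_2(o).\tag{11}$$

*Proof.* See Appendix A.

The integer $\ell$ is of logarithmic size, and the algorithm does not use it. Repeating the stage with the updated flow removes the dependence on $W$.

**Theorem 2.** Let Assumptions 1–3 hold with $\|x^*\|\le R$. Put

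$$H=R\sum_i\big(\|\nabla f_i(x^*)\|+G_i+RL_i\big),\qquad\ell=\lceil\log_2(11n^2+nH/\varepsilon)\rceil.$$

Let $T$ be large enough that $\lambda D\le1/144$. Run stages $s=0,1,\dots$ with $c_i=0$, starting from $y=0$ and passing the flow (8) to the next stage. After stage $s$, every agent $o$ satisfies

$$F(\hat x_o)-F(x^*)\le7\lambda RS_1(o)+22\lambda^2R^2\big(S_2(o)+L\big)+21n\varepsilon+2H8^{-s}.\tag{12}$$

*Proof.* See Appendix B.

We now discuss these results.

*1) Time to a given accuracy:* Take $s=\ell$ in (12). Agent $o$ then has error $O(\varepsilon)$ in the average objective $F/n$ after

$$O\Big(\ell^2\Big[D+\frac{RS_1(o)}{n\varepsilon}+R\sqrt{\frac{S_2(o)+L}{n\varepsilon}}\Big]\Big)$$

steps. The diameter is multiplied only by logarithms. If all $f_i=0$, it disappears altogether. Indeed, $W\le S_1(o)$ for $y=0$, so Theorem 1 with $\ell=\lceil\log_2(10n^2)\rceil$ gives error at most $22\varepsilon$ after one stage of length $\lceil720\ell RS_1(o)/(n\varepsilon)\rceil$.

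*2) Choice of the agent:* The bounds hold for all agents at once, and none has a special role. By the triangle inequality, the $G_o$-weighted average of $S_1(o)$ is at most twice its minimum. The $L_o$-weighted average of $S_2(o)$ is at most $4S_2^*$.

*3) Communication complexity:* The threshold (7) depends only on local states and on $\tau_i$. Agent $i$ broadcasts at most $\lceil N_i\rceil$ times per stage, where $N_i=T/\tau_i$. In the nonsmooth case, (11) therefore gives

$$F(\hat x_o)-F(x^*)=O\Big(n\varepsilon+\ell R\sum_jG_j\min_{\mathcal P:\,o\to j}\ \sum_{i\in\mathcal P}\frac1{N_i}\Big),$$

where $\mathcal P$ ranges over paths. This bounds the accuracy in terms of individual broadcast budgets.

### B. Linear convergence for strongly convex and smooth objective functions

**Assumption 4.** All $g_i=0$, and $F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|^2$ for some $\mu>0$ and all $x$.

This holds if the sum $F$ is $\mu$-strongly convex. The individual functions need only be convex.

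**Theorem 3.** Let Assumptions 1, 2 and 4 hold. Put $\ell=\lceil2\log_2(6n)\rceil$, and choose $T$ and $R_0>0$ such that

$$\lambda\le\min\Big\{\frac1{144D},\ \frac1{60}\sqrt{\frac\mu{S_2^*+L}}\Big\},\qquad R_0\ge\max\Big\{\|x^*\|,\ \frac1\mu\sum_i\|\nabla f_i(x^*)\|\Big\}.$$

Run stage $s$ with $R_s=2^{-s}R_0$ and $\varepsilon_s=\mu R_s^2/(3600n)$. Start from $c_i=0$ and $y=0$, and use the outputs of each stage as the centers and flow of the next. After stage $s$,

$$\max_i\|\hat x_i-x^*\|\le2^{-s-1}R_0.$$

*Proof.* See Appendix B.

*1) Linear convergence:* The error bound halves every

$$O\Big(\log n\,\Big[D+\sqrt{(S_2^*+L)/\mu}\Big]\Big)\tag{13}$$

steps. The graph enters the tuning only through the requirement that $T$ be large enough. For average consensus, where $f_i(x)=\frac12\|x-b_i\|^2$, the bound is $O(D\log n)$.

*2) Comparison with spectral bounds:* For $\tau_i=1$, (13) is at most $O(D\sqrt{L/\mu}\log n)$. Since $D=O(\sqrt\chi\log n)$ [25], it exceeds the bounds of [3], [5] by at most a factor $O(\log^2n)$. Section V shows that it can be polynomially smaller.

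### C. Lower bounds on every network

In a *first-order protocol*, each agent has a linear subspace as its memory, initially $\{0\}$. For $v$ in its memory and $\alpha>0$, agent $i$ may adjoin $\nabla f_i(v)$, $\mathrm{prox}_{\alpha g_i}(v)$ or $\mathrm{prox}_{\alpha F_i}(v)$ at no cost in time. A broadcast takes $\tau_i$ steps and may carry the whole memory. Each agent's output lies in its memory.

This is the usual span model [24], [3]. All coefficients and broadcast decisions may be chosen arbitrarily, so it covers routing, randomization and every triggering rule. It contains the methods of Theorems 2 and 3, because the ball constraint in (6) only adds a scalar multiplier.

**Theorem 4.** Fix any connected graph, any $\tau_i,G_i,L_i$, and $t\ge D$. Put $K=216(1+\log_2n)^2(1+\log_2D)$.

(a) For every $R>0$ there is an instance of dimension $O(t)$, satisfying Assumptions 2–3 with $\|x^*\|=R$, on which every output $x$ of every first-order protocol at time $t$ obeys

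$$F(x)-F(x^*)\ge\frac1{512K}\min_o\Big(\frac{RS_1(o)}t+\frac{R^2S_2(o)}{t^2}\Big).$$

(b) Suppose $L_{\min}=\min_iL_i>0$ and $0<\mu\le L/2$. There is an instance on the space of square-summable sequences, with $g_i=0$, $F$ $\mu$-strongly convex and $x^*\ne0$, on which every such output obeys

$$\frac{\|x-x^*\|}{\|x^*\|}\ge\exp\Big(-5t\min\Big\{2\sqrt{\frac{K\mu}{S_2^*}},\ \frac{\ln(2+4\mu/L_{\min})}D\Big\}\Big).$$

*Proof.* See Appendix C.

Part (a) matches the terms $S_1$ and $S_2$ in (12) at the best agent. Part (b) matches the terms $D$ and $S_2^*$ in (13). Both matches are up to logarithmic factors. The remaining term $L$ is the cost of using one gradient per step, and it is already unavoidable on a single machine [23].

## V. Case Studies

We compare guarantees for equal constants $L_i$, with $\kappa=L/\mu$. The table gives the number of steps per halving of the error, omitting logarithms. All $\tau_i=1$ unless stated otherwise.

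| Network | Synchronous gossip bound [3], [5], at best | Spanning tree [3] | Theorem 3 |
|---|---|---|---|
| Two equal cliques joined by an edge | $\sqrt{n\kappa}$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| The same, with a tail of $n^{1/3}$ agents | $\sqrt{n\kappa}$ | $n^{1/3}\sqrt\kappa$ | $\sqrt\kappa+n^{1/3}$ |
| Complete graph, one agent with $\tau_i=\sqrt n$ | $\sqrt{n\kappa}$ | $\sqrt{n\kappa}$ | $\sqrt\kappa+\sqrt n$ |

### A. Case I: A bottleneck

The first two networks have a bridge with at least $n/3$ agents on each side. If its weight is $w$, the largest Laplacian eigenvalue is at least $2w$, and the smallest positive one is at most $9w/(2n)$. Hence $\chi\ge4n/9$ for every weighting. The bottleneck does not affect (13).

### B. Case II: A few remote or slow agents

In the last two networks, a small group makes the diameter large, but $S_2^*=O(L)$. A method that waits for everyone pays the diameter in each of its $\sqrt\kappa$ iterations. In (13), that cost is additive.

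## VI. Conclusion

Up to logarithmic factors, weighted moments of shortest-path distances determine the speed of decentralized convex optimization. A local event-triggered augmented Lagrangian method attains this speed on every graph and for all individual broadcast rates.

The optimality concerns elapsed time at given broadcast rates. We do not claim that the total number of broadcasts is minimal, or that (7) skips a fixed fraction of them in the worst case. The constants are large, and the method has not been tested numerically. Closing the logarithmic gaps and removing the common stage length remain open.

## Appendix A

We first analyze the trigger, one link and one agent. The hypotheses of Theorem 1 are assumed throughout.

**Lemma 1.** For every $k$, $\ \|\sigma_{ij,k}\|\le\sum_{p=k-2\tau_i+1}^ka_p\|r_{ij,p}\|$.

*Proof.* If $k-\pi_i(k)\le2\tau_i$, use the triangle inequality. Otherwise put $k'=k-\tau_i>\pi_i(k)+\tau_i$. No broadcast of $i$ started in $(\pi_i(k),k']$, since it would have arrived by step $k$. Thus $\pi_i(k')=\pi_i(k)$, the radio was idle at $k'$, and (7) failed there. So $\|\sigma_{ij,k'}\|\le E_{ij,k'}$. Adding the remaining $\tau_i$ terms proves the claim. ∎

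A *run* of a link is a maximal interval of steps on which $\beta_{e,k}$ is constant. Let $\ell_e$ be the number of runs. Put $M_e^0=h_e\beta_e^0$ and $M_e=h_e\beta_{e,T}=2^{\ell_e-1}M_e^0$. Define

$$P_{e,k}=\langle x_{i,k}-\tilde v_{ji,k},\,x_{i,k}-x^*\rangle+\langle x_{j,k}-\tilde v_{ij,k},\,x_{j,k}-x^*\rangle.$$

**Lemma 2.** Every link $e=\{i,j\}$ satisfies

$$\sum_ka_k\beta_{e,k}P_{e,k}\ge R^2(4M_e-9M_e^0),\tag{14}$$

$$A\|\hat x_i-\hat x_j\|\le360\,\ell_e\tau_eR,\qquad\Big\|\sum_ka_k\beta_{e,k}r_{ij,k}\Big\|\le18RM_e.\tag{15}$$

*Proof.* We have $\|x_{i,k}-c_e\|\le3R$ and $\|u_{e,k}-c_e\|\le7R$, so $\|r_{ij,k}\|\le10R$. Introduce

$$v_{ij,k}=\tilde v_{ij,k}+\frac{\sigma_{ij,k}}{h_e},\qquad v_{ij,k}^-=v_{ij,k}-\frac{a_kr_{ij,k}}{h_e}.$$

Lemma 1, together with $a_k\le1$ and $10(2\tau_i+1)\le h_e$, gives

$$\|v_{ij,k}-\tilde v_{ij,k}\|\le R,\qquad\|v_{ij,k}^--\tilde v_{ij,k}\|\le R.\tag{16}$$

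An arriving message only moves terms from $\sigma_{ij}/h_e$ to $\tilde v_{ij}$. This has three consequences.

- Within a run, $v_{ij,k}^-=v_{ij,k-1}$.
- At the first step of a run, $\|v_{ij,k}^--c_e\|\le R$, and hence $\|v_{ij,k}^--x^*\|\le2R$.
- If a reset occurs at step $k$, the value of $\tilde v_{ij}$ just before it differs from $v_{ij,k-1}$ by the vector $v^-_{ij,k}-\tilde v_{ij,k}$, of norm at most $R$. The same holds for $ji$. So one of $v_{ij,k-1},v_{ji,k-1}$ is at distance at least $7R-R-R=5R$ from $x^*$.

Substitute $x_i=u_e+r_{ij}$ and $x_j=u_e+r_{ji}$ in $P_{e,k}$. The terms without residuals cancel, leaving

$$P_{e,k}=\|r_{ij,k}\|^2+\langle r_{ij,k},\tilde v_{ij,k}-x^*\rangle+\|r_{ji,k}\|^2+\langle r_{ji,k},\tilde v_{ji,k}-x^*\rangle.$$

Consider the direction $ij$ and omit these indices. Since $a_kr_k=h_e(v_k-v_k^-)$,

$$a_k\langle r_k,\tilde v_k-x^*\rangle\ge\frac{h_e}2\big(\|v_k-x^*\|^2-\|v_k^--x^*\|^2\big)-\frac{a_k}{h_e}\langle r_k,\sigma_k\rangle.$$

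For a run $I$, Lemma 1 yields

$$\begin{aligned}\sum_{k\in I}\frac{a_k}{h_e}\langle r_k,\sigma_k\rangle&\le\frac1{2h_e}\sum_{k\in I}\ \sum_{p=k-2\tau_i+1}^k\big(a_k\|r_k\|^2+a_p\|r_p\|^2\big)\\&\le\frac{2\tau_i}{h_e}\sum_{k\in I}a_k\|r_k\|^2+\frac{100\tau_i^2R^2}{h_e}.\end{aligned}$$

The last term accounts for the at most $2\tau_i^2$ pairs with $p<\min I$. The first term is absorbed by the squared residuals in $P_{e,k}$, because $2\tau_i\le h_e$. The last terms of the two directions total at most $h_eR^2/4$.

Now telescope over $I$ and add the two directions. The initial distances cost at most $4h_eR^2$, so

$$\sum_{k\in I}a_kP_{e,k}\ge-\tfrac{17}4h_eR^2.$$

If the run ends in a reset, the final distances contribute at least $\frac{25}2h_eR^2$, and the lower bound improves to $\frac{33}4h_eR^2$. The values $h_e\beta_e$ of these completed runs sum to $M_e-M_e^0$. The left side of (14) is therefore at least

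$$R^2\Big[\tfrac{33}4(M_e-M_e^0)-\tfrac{17}4M_e\Big],$$

which proves (14).

Finally, by (16),

$$\Big\|\sum_{k\in I}a_kr_k\Big\|=h_e\|v_{\max I}-v^-_{\min I}\|\le9h_eR.$$

Summing over runs and using $x_{i,k}-x_{j,k}=r_{ij,k}-r_{ji,k}$ gives the first part of (15). Weighting the runs by their penalties gives the second. ∎

Write $z=\operatorname{div}y$. The point $x^*\in\operatorname{dom}g_i$ is interior to the ball in (6). Hence there are a subgradient $\xi_{i,k}\in\partial g_i(x_{i,k})$ and a normal vector $\nu_{i,k}$ of the ball at $x_{i,k}$ with

$$0=\nabla f_i(\underline x_{i,k})+\xi_{i,k}+\nu_{i,k}+z_i+\frac{2L_i}k(x_{i,k}-x_{i,k-1})+\sum_{j\in\mathcal N_i}\beta_{e,k}(x_{i,k}-\tilde v_{ji,k}).\tag{17}$$

Define the linearization error

$$b_{i,k}=f_i(x^*)-f_i(\underline x_{i,k})-\langle\nabla f_i(\underline x_{i,k}),x^*-\underline x_{i,k}\rangle\ge0.$$

**Lemma 3.** Every agent satisfies

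$$\begin{aligned}A\phi_i(\hat x_i)+\sum_ka_k\big(b_{i,k}+R\|\nu_{i,k}\|\big)\le{}&\frac{L_iR^2}T+A\langle z_i^*-z_i,\hat x_i-x^*\rangle\\&-\sum_k\sum_{j\in\mathcal N_i}a_k\beta_{e,k}\langle x_{i,k}-\tilde v_{ji,k},x_{i,k}-x^*\rangle.\end{aligned}$$

*Proof.* Omit the index $i$ on the iterates. We have $\hat x_k-\underline x_k=(a_k/A_k)(x_k-x_{k-1})$ and $a_k^2/A_k\le2/T$. Smoothness and convexity give

$$\begin{aligned}A_kf_i(\hat x_k)\le{}&A_{k-1}f_i(\hat x_{k-1})+\frac{L_i}T\|x_k-x_{k-1}\|^2\\&+a_k\big[f_i(x^*)-b_k+\langle\nabla f_i(\underline x_k),x_k-x^*\rangle\big].\end{aligned}$$

Convexity also gives $Ag_i(\hat x_T)\le\sum_ka_k[g_i(x^*)+\langle\xi_k,x_k-x^*\rangle]$.

Sum the first inequality over $k$, add the second, and eliminate $\nabla f_i(\underline x_k)+\xi_k$ using (17). The proximal term in (17) contributes

$$\frac{L_i}T\big(\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2-\|x_k-x_{k-1}\|^2\big).$$

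This cancels the smoothness term, and the rest telescopes to at most $L_iR^2/T$. The ball of radius $R$ around $x^*$ lies inside the constraint ball, so $\langle\nu_k,x_k-x^*\rangle\ge R\|\nu_k\|$. Adding $A\langle z_i^*,\hat x_i-x^*\rangle$ to both sides finishes the proof. ∎

*Proof of Theorem 1.* Let $\ell'=\max_e\ell_e$. Choose a flow $y'$ with $\operatorname{div}y'=z^*-z$ and cost $W$. By (15),

$$A\sum_i\langle z_i^*-z_i,\hat x_i-x^*\rangle=A\sum_{e=\{i,j\}}\langle y'_{ij},\hat x_i-\hat x_j\rangle\le360\,\ell'RW.$$

The initialization gives $R^2\sum_eM_e^0\le n\varepsilon T/2$ and $R^2M_e^0\ge\varepsilon T/n$. Summing Lemma 3 over the agents and using (14), we obtain

$$\begin{aligned}\Theta&:=A\sum_i\phi_i(\hat x_i)+\sum_{i,k}a_k\big(b_{i,k}+R\|\nu_{i,k}\|\big)+4R^2\sum_eM_e\\&\le\frac T2\Big(\frac{2R^2L}{T^2}+9n\varepsilon+\frac{720\,\ell'RW}T\Big).\end{aligned}$$

Every term of $\Theta$ is nonnegative. Suppose $\ell'>\ell$. Keeping only a link with $\ell'$ runs gives

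$$\frac{2^{\ell'+1}\varepsilon T}n\le\Theta\le\frac T2\cdot\frac{\ell'}\ell\Delta\le\frac T2\cdot\frac{\ell'}\ell\cdot\frac{2^\ell\varepsilon}n.$$

This is impossible, since $2^p/p$ is nondecreasing on the positive integers. Hence $\ell'\le\ell$ and

$$\Theta\le A\Delta.\tag{18}$$

The second bound in (10) follows. The first follows by summing (15) along a shortest path.

For (11), write $-z_j^*=\nabla f_j(x^*)+\xi_j^*$ with $\xi_j^*\in\partial g_j(x^*)$. Split $\phi_j=\phi_j^f+\phi_j^g$ accordingly into the two linearization errors at $x^*$. Both parts are nonnegative, $\phi_j^f$ is $L_j$-smooth, and $\phi_j^g$ is $2G_j$-Lipschitz. Since $\|\nabla\phi_j^f\|^2\le2L_j\phi_j^f$,

$$\phi_j(\hat x_o)\le2\phi_j(\hat x_j)+L_j\|\hat x_o-\hat x_j\|^2+2G_j\|\hat x_o-\hat x_j\|.$$

Sum over $j$ and apply (10). ∎

## Appendix B

The next lemma shows that a stage improves the flow.

**Lemma 4.** Let the hypotheses of Theorem 1 hold, including Assumption 3, and let $\lambda D\le1/144$. Then $W^+=\|z^*-\operatorname{div}y^+\|_{\rm tr}$ satisfies, for every $o$,

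$$\lambda RW^+\le\frac\Delta8+9\lambda^2R^2S_2(o)+2\lambda RS_1(o).$$

*Proof.* Multiply (17) by $a_k$ and sum over $k$. Using $x_{i,k}-\tilde v_{ji,k}=r_{ij,k}+\frac12(\tilde v_{ij,k}-\tilde v_{ji,k})$ and (8), we get

$$\begin{aligned}A\big(z_i^*-(\operatorname{div}y^+)_i\big)={}&\sum_ka_k\big(\nabla f_i(\underline x_{i,k})-\nabla f_i(x^*)\big)+\sum_ka_k(\xi_{i,k}-\xi_i^*)\\&+\frac{2L_i}T(x_{i,T}-c_i)+\sum_ka_k\Big(\nu_{i,k}+\sum_{j\in\mathcal N_i}\beta_{e,k}r_{ij,k}\Big).\end{aligned}$$

Apply (4) and bound the contributions of the four terms to $W^+$.

1. We have $\|\nabla f_i(\underline x_{i,k})-\nabla f_i(x^*)\|^2\le2L_ib_{i,k}$. By Cauchy–Schwarz and (18), the first term contributes at most $\sqrt{2S_2(o)\Delta}$.
2. The second contributes at most $2S_1(o)$.
3. Since $\|x_{i,T}-c_i\|\le2R$ and $d\le d^2$, the third contributes at most $8RS_2(o)/T^2\le\lambda RS_2(o)$.
4. By (15) and (18), the fourth contributes at most
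$$\frac DA\Big(\sum_{i,k}a_k\|\nu_{i,k}\|+36R\sum_eM_e\Big)\le\frac{9D\Delta}R.$$

Multiply by $\lambda R$. Then use $9\lambda D\le1/16$ and $\lambda R\sqrt{2S_2\Delta}\le\Delta/16+8\lambda^2R^2S_2$. ∎

*Proof of Theorem 2.* Let $\Delta_s$ be the value of $\Delta$ in stage $s$. By (4) and $\lambda D\le1/144$, we have $\Delta_0\le H+9n\varepsilon$.

Suppose $\Delta_s\le H+11n\varepsilon$. Then $2^\ell\ge n\Delta_s/\varepsilon$, so Theorem 1 and Lemma 4 apply. They give

$$\Delta_{s+1}\le\frac{\Delta_s}8+B,\qquad B=9\lambda^2R^2\big(S_2(o)+L\big)+2\lambda RS_1(o)+9n\varepsilon.$$

Since $\lambda D\le1/144$, we have $B\le H/2+9n\varepsilon$. Hence $\Delta_{s+1}\le H+11n\varepsilon$, and the recursion holds in every stage. It yields $\Delta_s\le8^{-s}H+\frac87B$. Substituting this into (11) proves (12). ∎

*Proof of Theorem 3.* Let $o$ attain $S_2^*$, and take $G_i=0$. We show by induction that stage $s$ starts with

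$$\|c_i-x^*\|\le R_s\ \text{ for all }i,\qquad\Delta_s\le\frac{\mu R_s^2}{100}.$$

For $s=0$, (4) gives $W\le D\mu R_0$. Thus $\Delta_0\le\mu R_0^2(\frac1{144}+\frac{10}{3600})\le\mu R_0^2/100$.

Assume the claim for $s$. Then $n\Delta_s/\varepsilon_s\le36n^2\le2^\ell$, so Theorem 1 applies. By (11),

$$F(\hat x_o)-F(x^*)\le\mu R_s^2\Big(\frac2{100}+\frac1{3600}\Big)\le\frac{\mu R_s^2}{32}.$$

Assumption 4 gives $\|\hat x_o-x^*\|\le R_s/4$. By (10), every $\hat x_i$ is then within $R_s/4+R_s/144\le R_{s+1}$ of $x^*$.

The radius is halved and the tolerance is quartered in the next stage. Lemma 4 therefore gives

$$\Delta_{s+1}\le\frac{\Delta_s}{16}+\frac92\lambda^2R_s^2(S_2^*+L)+\frac94n\varepsilon_s\le\mu R_s^2\Big(\frac1{1600}+\frac3{1600}\Big)=\frac{\mu R_{s+1}^2}{100}.\qquad∎$$

## Appendix C

We first find two heavy groups of agents that are far apart, and then divide a chain function between them.

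**Lemma 5.** Let $\psi_j(\rho)=\alpha_j\rho+\alpha_j'\rho^2$ with $\alpha_j,\alpha_j'\ge0$, and write $\psi_{\mathcal U}=\sum_{j\in\mathcal U}\psi_j$. Suppose

$$\theta=\frac1K\min_o\sum_j\psi_j(d(o,j))>0.$$

Then there are disjoint sets $\mathcal A,\mathcal B\subset\mathcal V$ such that $\psi_{\mathcal A}(\rho)\ge\theta$ and $\psi_{\mathcal B}(\rho)\ge\theta$ at $\rho=d(\mathcal A,\mathcal B)$.

*Proof.* Suppose not. Put $\varrho=1+\log_2n$. At a scale $\rho>0$, give agent $j$ the weight $\psi_j(\rho)$. Since the $\psi_j$ are nondecreasing, two sets at distance greater than $\rho$ cannot both have weight at least $\theta$.

We claim that if $\psi_{\mathcal V}(\rho)\ge6\theta$, then some ball $B_\rho$ of radius $\varrho\rho$ has a complement of weight less than $\theta$.

To prove this, repeat the following while positive weight remains. Take a heaviest remaining agent. Find the least integer $p\ge0$ such that the remaining weight within distance $(p+1)\rho$ of it is at most twice the remaining weight within distance $p\rho$. Then $2^p\le n$. Keep the remaining agents of the inner ball as a cluster, and delete the outer ball.

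The clusters are more than $\rho$ apart and have total weight at least $3\theta$. If each weighed less than $\theta$, they could be divided into two families of weight at least $\theta$, which is excluded. So one cluster weighs at least $\theta$. The agents farther than $\rho$ from it then weigh less than $\theta$, which proves the claim.

Now restrict to scales $\rho\in\{2^p:p\in\mathbb Z\}$. Let $\rho_0$ be the smallest with $\psi_{\mathcal V}(\rho_0)\ge6\theta$, and let $o$ be the center of $B_{\rho_0}$. For $\rho\ge\rho_0$, the complements of $B_\rho$ and $B_{\rho_0}$ each weigh less than $\theta$ at scale $\rho_0$. The two balls therefore meet, and $B_\rho$ lies within distance $3\varrho\rho$ of $o$. For $\rho<\rho_0$, the total weight is less than $6\theta$. Thus at every scale,

$$\sum_{j:\ d(o,j)>3\varrho\rho}\psi_j(\rho)<6\theta.$$

Group the agents $j\ne o$ by the scale with $3\varrho\rho<d(o,j)\le6\varrho\rho$. Since $2\le d(o,j)\le D$, there are at most $1+\log_2D$ groups. Within a group, $\psi_j(d(o,j))\le36\varrho^2\psi_j(\rho)$. Hence $\sum_j\psi_j(d(o,j))<K\theta$, a contradiction. ∎

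Denote the coordinates of $x$ by $x^{(1)},x^{(2)},\dots$, and let $x^{(0)}=a>0$ be a constant. Define

$$P(x)=\Big(\sum_{q\text{ odd}}(x^{(q)}-x^{(q-1)})^2\Big)^{1/2},\qquad Q(x)=\Big(\sum_{q\text{ even}}(x^{(q)}-x^{(q-1)})^2\Big)^{1/2},$$

with $q\ge1$. Both functions are convex and $\sqrt2$-Lipschitz, and their squares are $4$-smooth.

**Lemma 6.** Let $\mathcal A,\mathcal B$ be disjoint, with $\rho=d(\mathcal A,\mathcal B)\le t$. Suppose the local functions are nonnegative combinations of $P,P^2,\|x\|^2$ on $\mathcal A$, of $Q,Q^2,\|x\|^2$ on $\mathcal B$, and of $\|x\|^2$ elsewhere. Then at time $t$, every vector in every memory vanishes in all coordinates from $N=\lfloor2t/\rho\rfloor+3$ onward. Moreover, $N\le5t/\rho$.

*Proof.* Say that the agents of $\mathcal A$ *hold* the odd indices and those of $\mathcal B$ hold the even ones. Let $U_q$ be the space of vectors that vanish from coordinate $q$ onward.

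If an agent does not hold $q$, its operations preserve $U_q$. For gradients this is immediate. For a proximal step at $v\in U_q$, setting all coordinates from $q$ onward to zero increases neither the function nor the distance to $v$. The unique minimizer therefore lies in $U_q$.

A memory can thus leave $U_q$ only through a message or through an operation of an agent that holds $q$. For $q\ge2$, such an agent does not hold $q-1$, so its memory must already have left $U_{q-1}$.

Suppose some memory has left $U_N$. Tracing backward gives a walk $i_0,\dots,i_p$ of successive broadcasts that crosses between $\mathcal A$ and $\mathcal B$ at least $N-1$ times. Its duration is at least $\tau_{i_0}+\dots+\tau_{i_{p-1}}$. This is at least half the length of the walk without its last link, which is at least $(N-2)\rho/2>t$. The bound on $N$ follows from $\rho\le t$. ∎

*Proof of Theorem 4.* (a) Apply Lemma 5 with $\psi_j(\rho)=G_jR\rho/t+L_j(R\rho/t)^2$. The claim is trivial if $\theta=0$. Otherwise take the dimension $N$ from Lemma 6 and put $a=R/\sqrt N$. On $\mathcal A$ set $g_j=G_jP/2$ and $f_j=L_jP^2/8$. On $\mathcal B$ use $Q$ in place of $P$. All other functions are zero.

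The minimum value is zero, attained at $(a,\dots,a)$, which has norm $R$. Every output has $x^{(N)}=0$. By Cauchy–Schwarz, $P^2+Q^2\ge a^2/N=R^2/N^2$, so $\max\{P,Q\}\ge R\rho/(8t)$. Consequently,

$$F(x)\ge\frac1{512}\min\{\psi_{\mathcal A}(\rho),\psi_{\mathcal B}(\rho)\}\ge\frac\theta{512}.$$

(b) Take disjoint sets $\mathcal A,\mathcal B$ at distance $\rho$, and put $\gamma=\min\{\sum_{\mathcal A}L_j,\sum_{\mathcal B}L_j\}$. Divide $\gamma P^2/8$ among $\mathcal A$, $\gamma Q^2/8$ among $\mathcal B$, and $\frac\mu2\|x\|^2$ among all agents, each in proportion to $L_j$. Since $\mu\le L/2$, every $f_j$ is $L_j$-smooth.

The optimality equations are

$$\frac\gamma4\big(2x^{(q)}-x^{(q-1)}-x^{(q+1)}\big)+\mu x^{(q)}=0,\qquad q\ge1.$$

The minimizer therefore has coordinates $ae^{-\omega q}$, where $2\cosh\omega=2+4\mu/\gamma$ and $\omega>0$. In particular,

$$\omega\le\min\Big\{2\sqrt{\mu/\gamma},\ \ln(2+4\mu/\gamma)\Big\}.$$

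Lemma 6 gives $\|x-x^*\|\ge e^{-5\omega t/\rho}\|x^*\|$ for every output.

Lemma 5 with $\psi_j(\rho)=L_j\rho^2$ provides sets with $\gamma\rho^2\ge S_2^*/K$. Two single agents at distance $D$ provide $\rho=D$ and $\gamma\ge L_{\min}$. The better of these two choices proves (b). ∎
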